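# Online Convex Optimization with Hard Constraints: One Lemma for Both Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Guo, Liu, Wei and Ying on their algorithm RECOO. The theorem guarantees $O(\sqrt T)$ regret, with $O(1)$ hard violation for fixed constraints and $O(T^{3/4})$ hard violation for adversarial constraints. The original proof uses six lemmas. Ours uses one, an elementary inequality valid for every bounded sequence of points, and obtains the three guarantees from three choices of weights. The algorithm and its learning rates are unchanged, and both violation bounds improve. Our regret constant is the one that the original proof derives. A three-round example shows that the smaller constant printed in the original statement is false.

## 1 Introduction

In constrained online convex optimization (COCO), a learner commits to a point $x_t$ and only then sees a convex loss $f_t$ and a convex constraint $g_t(x)\le 0$. The constraints are called *hard* if slack in one round earns no credit in another. The learner is then charged $\sum_t g_t^+(x_t)$, where $g^+=\max(g,0)$. There are two standard settings:

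- Fixed constraints, where all the $g_t$ equal one function $g$.
- Adversarial constraints, where $g_t$ may change arbitrarily, provided some point satisfies all the constraints.

Guo, Liu, Wei and Ying [5, Theorem 1] showed that RECOO handles both settings without knowing the setting or the horizon. They bound three sums by separate arguments: the regret, the delayed violation $\sum_t g_t^+(x_{t+1})$, and the movement $\sum_t\|x_{t+1}-x_t\|^2$. A further lemma then combines the last two to give the adversarial bound. We show that the regret calculation alone is enough, once its weights are allowed to differ from the learning rates of the algorithm.

### 1.1 Main contributions

**Regret and violation bounds:** Let $D$ be the diameter of the decision set, $F$ and $G$ the Lipschitz constants of the losses and constraints, and $\varepsilon>0$ the parameter of RECOO.

- For fixed constraints, we prove the violation bound of [5] with its $F^2$ term removed.
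- For adversarial constraints, we reduce the coefficient of $T^{3/4}$ from $F^2+\frac{G^2}{4}+FD(5+\frac1\varepsilon)+2D^2$ to at most $\frac{G^2}{4}+2FD+D^2$.
- In both settings, we bound the regret by $(\frac{F^2}{2}+D^2)\sqrt T$. The coefficient $\frac12$ cannot be lowered.

**Analysis:** The first-order optimality condition bounds both the regret and the violation of a round in terms of one inner product. Lemma 1 sums that inner product against any monotone weights. In particular, the adversarial violation is bounded exactly as the regret is, with $G$ in place of $F$ and weight $T^{1/4}$ in place of $\sqrt t$. Table 1 shows what this saves.

| | Proof in [5] | This paper |
|---|---|---|
| Lemmas | 6 | 1 |
| Telescoping arguments | 3 | 1 |
| Completions of a square | 2 | 1 |
| Separate bound on the movement | yes | no |
| Adversarial bound relies on the $O(1)$ bound | yes | no |

Table 1: Ingredients of the two proofs, including their appendices.

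### 1.2 Related work

**Analyses of proximal steps:** The closest work is [5], which contains the only earlier proof of the theorem that we know. From it we take the division by the minimum penalty, the comparison of $g_t^+(x_t)$ with $g_t^+(x_{t+1})$, and the scale $T^{1/4}$. The calculation behind Lemma 1 is the classical one for online gradient descent [10] and its composite version [4], and uses the three-point identity [3]. Our contribution is to detach that calculation from the algorithm, so that it also replaces the separate violation analysis.

**Other algorithms for hard constraints:** For adversarial constraints, Sinha and Vaze [7] obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation from an exponential potential and an adaptive regret bound. Sarkar and Sinha [6] remove the logarithm in fixed dimension by projecting onto the intersection of all past constraints (see the accounts in [1, 2]). These rates do not hold for RECOO, as Section 4 shows.

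For fixed constraints, Yi et al. [9] had obtained $O(T^{1/4})$ violation before [5]. Wang, Yan and Liu [8] recover $O(1)$ with a different queue and an additional drift lemma. Their bound grows with the total variation of the constraints, and can be linear in $T$ in the adversarial setting.

## 2 COCO with hard constraints

Let $\mathcal X\subseteq\mathbb R^d$ be the decision set. In round $t=1,\dots,T$, the learner plays $x_t\in\mathcal X$. It then receives the function $g_t$ and a subgradient $\nabla_t$ of $f_t$ at $x_t$.

**Baseline** As in [5], the learner competes with a point

$$x^*\in\arg\min\Big\{\sum_{t=1}^T f_t(x)\ :\ x\in\mathcal X,\ g_t(x)\le 0\text{ for all }t\le T\Big\},$$

which is assumed to exist. We use only its feasibility.

**Regret and violation**

$$\mathcal R(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big),\qquad \mathcal V(T)=\sum_{t=1}^T g_t^+(x_t).$$

## 3 RECOO and its guarantees

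We recall the algorithm with the learning rates of [5, Theorem 1] substituted, namely $\alpha_t=\eta_t=\sqrt t$ and $\gamma_t=t^{1/2+\varepsilon}$.

---

**RECOO [5]**

**Initialization:** $x_1\in\mathcal X$, $Q(0)=0$ and $\varepsilon>0$.

For $t=1,\dots,T$:

- **Play** $x_t$ and observe $\nabla_t$ and $g_t$.
- **Penalty:** set $Q(t)=\max\big\{Q(t-1)+t^{1/2+\varepsilon}g_t^+(x_t),\ \sqrt t\big\}$ and $\lambda_t=t^{1/2+\varepsilon}Q(t)$.
- **Next decision:**

$$x_{t+1}=\arg\min_{x\in\mathcal X}\ \langle\nabla_t,x-x_t\rangle+\lambda_t\,g_t^+(x)+\sqrt t\,\|x-x_t\|^2.\tag{1}$$

---

All we need to know about the penalty is that $\lambda_t\ge t^{1+\varepsilon}$. The assumptions are those used in [5].

**Assumption 1** *The set $\mathcal X$ is closed and convex, and has diameter at most $D$.*

**Assumption 2** *Each $f_t$ is convex and $F$-Lipschitz, with $\|\nabla_t\|\le F$.*

**Assumption 3** *Each $g_t$ is convex and $G$-Lipschitz on $\mathcal X$.*

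**Theorem 1** *Suppose Assumptions 1–3 hold. For every $\varepsilon>0$ and $T\ge1$, the decisions of RECOO satisfy*

$$\mathcal R(T)\le\Big(\frac{F^2}{2}+D^2\Big)\sqrt T\qquad\text{(both settings)},$$

$$\mathcal V(T)\le g^+(x_1)+FD\Big(1+\frac1\varepsilon\Big)+D^2\qquad\text{(fixed constraints)},$$

$$\mathcal V(T)\le\Big(\frac{G^2}{4}+2FD\Big)T^{3/4}+D^2T^{1/4}\qquad\text{(adversarial constraints)}.$$

**Remark 1** *The regret bound is printed in [5] with $F^2/4$, although the proof there ends with $F^2/2$. The printed version is false; see Section 4.*

**Remark 2** *In [5] the objective defining $x_1$ is constant. That paper assumes $g_1(0)\le0$ and charges nothing for round one, which corresponds to starting at $x_1=0$. With that start, or any feasible one, $g^+(x_1)=0$. For an arbitrary start the term is necessary: if $\mathcal X=[0,1]$, $g(x)=Gx$ and $x_1=1$, then $\mathcal V(T)\ge G$.*

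### 3.1 Proof of Theorem 1

Write

$$s_t=\|x_t-x_{t+1}\|,\qquad a_t=2\langle x_t-x_{t+1},\,x_{t+1}-x^*\rangle .$$

The following lemma does not depend on how the points were generated. Its short proof is in Appendix A.

**Lemma 1 (Free Weights)** *Let $x^*,x_1,\dots,x_{T+1}$ be any points in a set of diameter at most $D$. For every positive monotone sequence $w_1,\dots,w_T$ and every $L\ge0$,*

$$\sum_{t=1}^T\big(w_ta_t+Ls_t\big)\le D^2\max_t w_t+\frac{L^2}{4}\sum_{t=1}^T\frac1{w_t}.$$

Move $x_{t+1}$ a fraction $\theta\in(0,1]$ of the way to $x^*$. Since $g_t^+$ is convex and vanishes at $x^*$, the objective in (1) increases by at most

$$\theta\Big(\langle\nabla_t,x^*-x_{t+1}\rangle-\lambda_tg_t^+(x_{t+1})+\sqrt t\,a_t\Big)+\theta^2\sqrt t\,D^2 .$$

The increase is nonnegative because $x_{t+1}$ is the minimizer. Dividing by $\theta$ and letting $\theta\to0$ gives

$$\langle\nabla_t,x_{t+1}-x^*\rangle+\lambda_t\,g_t^+(x_{t+1})\le\sqrt t\,a_t.\tag{2}$$

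The first term on the left controls the regret, and the second controls the violation.

**Regret bound:** By convexity, and by (2) with its penalty term dropped,

$$f_t(x_t)-f_t(x^*)\le\langle\nabla_t,x_t-x^*\rangle\le\sqrt t\,a_t+Fs_t .$$

Apply Lemma 1 with $w_t=\sqrt t$ and $L=F$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we get $\mathcal R(T)\le(D^2+F^2/2)\sqrt T$.

**Violation bound, fixed constraints:** The first term of (2) is at least $-FD$, and $\lambda_t\ge t^{1+\varepsilon}$. Hence

$$0\le g_t^+(x_{t+1})\le t^{-1/2-\varepsilon}\Big(a_t+\frac{FD}{\sqrt t}\Big).\tag{3}$$

Lemma 1 with $w_t=t^{-1/2-\varepsilon}$ and $L=0$ gives

$$\sum_{t=1}^Tg_t^+(x_{t+1})\le D^2+FD\sum_{t=1}^Tt^{-1-\varepsilon}\le D^2+FD\Big(1+\frac1\varepsilon\Big).$$

When $g_t=g$ for all $t$, the left side is at least $\mathcal V(T)-g^+(x_1)$.

**Violation bound, adversarial constraints:** The bracket in (3) is nonnegative, so its coefficient may be raised to $T^{1/4}$. As $g_t^+$ is $G$-Lipschitz,

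$$g_t^+(x_t)\le T^{1/4}\Big(a_t+\frac{FD}{\sqrt t}\Big)+Gs_t .$$

Lemma 1 with $w_t=T^{1/4}$ and $L=G$ gives $\mathcal V(T)\le D^2T^{1/4}+\frac{G^2}{4}T^{3/4}+2FD\,T^{3/4}$. ∎

## 4 Examples

The two examples below show that neither the coefficient $F^2/2$ nor the exponent $3/4$ can be improved for RECOO. They are not used in the proof.

**Fixed constraints** Take $\mathcal X=[0,1]$, $g=0$, $x_1=0$ and $f_t(x)=(-1)^tFx$. Put $\delta_t=F/(2\sqrt t)$. Update (1) moves up by $\delta_t$ in odd rounds and down by $\delta_t$ in even rounds, clipped to $[0,1]$.

For even $t$, the preceding upward step ensures $x_t\ge\min(1,\delta_t)$, so $x_t-x_{t+1}=\min(1,\delta_t)$. For odd $T$, the baseline is $x^*=1$, with total loss $-F$. Pairing each even round with the next one gives

$$\mathcal R(T)=F+F\sum_{t<T,\ t\text{ even}}\min(1,\delta_t)=\frac{F^2}{2}\sqrt T+O(1),$$

where the $O(1)$ term depends only on $F$. Here $D=1$ and $F$ is arbitrary, so no coefficient of $F^2$ below $\frac12$ is valid. Already for $F=T=3$ the regret is $6$, whereas $(F^2/4+D^2)\sqrt T=13\sqrt3/4<5.7$.

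**Adversarial constraints** We rotate a half-plane about the origin. Rotating half-spaces are also used in [2], against a different algorithm.

Let $\mathcal X$ be the unit disc and $x_1=0$. Put $p_t=1-t^{-1/2}$. If $t=1$ or $\|x_t\|=1$, there is an orthonormal basis $e_t,n_t$ with $x_t=p_te_t+q_tn_t$ and $0\le q_t\le1$. Choose

$$f_t(x)=-2\langle e_t,x\rangle,\qquad g_t(x)=2\langle n_t,x\rangle .$$

Then $D=F=G=2$, and the origin is always feasible. At $x=pe_t+qn_t$, the objective in (1) equals, up to a constant,

$$\sqrt t\,(p-1)^2+2\lambda_tq^++\sqrt t\,(q-q_t)^2 .$$

Since $0\le\sqrt t\,q_t\le\lambda_t$, its minimizer is $(p,q)=(1,0)$. Thus $x_{t+1}=e_t$ is a unit vector, and the construction continues. For $t\ge2$ we have $q_t^2=1-p_t^2\ge1-p_t=t^{-1/2}$. Therefore

$$\mathcal V(T)\ge2\sum_{t=2}^Tt^{-1/4}\ge T^{3/4}\qquad\text{for all }T\ge2 .$$

## 5 Conclusions

The main theorem of [5] follows from the optimality condition (2) and one weighted sum. Increasing weights give the regret, decreasing weights give the violation for fixed constraints, and constant weights give the violation for adversarial constraints. The argument also improves both violation constants and removes $\varepsilon$ from the adversarial bound.

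## References

[1] V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.

[2] H. Balasundaram, K. K. Mahendran, and R. Vaze. Lower bound on the cumulative constraint violation for the OGD+Projection algorithm for constrained online convex optimization (COCO). arXiv:2607.10808, 2026.

[3] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

[4] J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari. Composite objective mirror descent. In *COLT*, 2010.

[5] H. Guo, X. Liu, H. Wei, and L. Ying. Online convex optimization with hard constraints: Towards the best of two worlds and beyond. In *NeurIPS*, 2022.

[6] D. Sarkar and A. Sinha. Improved guarantees for constrained online convex optimization via self-contraction. Preprint, 2026.

[7] A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. In *NeurIPS*, 2024. arXiv:2310.18955.

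[8] J. Wang, B. Yan, and Y. Liu. Doubly-bounded queue for constrained online learning: Keeping pace with dynamics of both loss and constraint. In *AAAI*, 2025. arXiv:2412.10703.

[9] X. Yi, X. Li, T. Yang, L. Xie, T. Chai, and K. Johansson. Regret and cumulative constraint violation analysis for online convex optimization with long term constraints. In *ICML*, 2021.

[10] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Proof of Lemma 1

Let $d_t=\|x_t-x^*\|^2\in[0,D^2]$. Expanding $x_t-x^*=(x_t-x_{t+1})+(x_{t+1}-x^*)$ gives $a_t=d_t-d_{t+1}-s_t^2$. Since $Ls-ws^2\le L^2/(4w)$ for $w>0$,

$$w_ta_t+Ls_t\le w_t(d_t-d_{t+1})+\frac{L^2}{4w_t}.$$

With $w_0=0$, summation by parts gives

$$\sum_{t=1}^Tw_t(d_t-d_{t+1})\le\sum_{t=1}^T(w_t-w_{t-1})\,d_t\le D^2\sum_{t=1}^T(w_t-w_{t-1})^+ .$$

The last sum equals $w_T$ for nondecreasing weights and $w_1$ for nonincreasing weights, so in both cases it is $\max_tw_t$. ∎
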